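# On the steady state of the nonanticipative water-filling filter: convergence, chaos and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter that Charalambous and Stavrou associate with the nonanticipative rate distortion function of a partially observed Gauss–Markov source redesigns its sensor at every step by reverse water-filling. We ask whether its error covariance converges, for detectable and stabilizable sources with nonsingular observation noise. It converges geometrically if the water level is held constant, or if the rate is held constant above the data-rate threshold. If the distortion is held constant, as in the original design, it converges for sources with one output, but not for a stationary example with two. For suitable sources of larger dimension, an iterate of the constant-distortion recursion contains any given continuous piecewise affine self-map of a cube, and the average rate need not have a limit. For one fixed stable source with seven outputs, convergence from a given rational initial covariance is undecidable.

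## I. Introduction

The subject of this paper is the long-run behaviour of the filter derived by Charalambous and Stavrou [1, Sec. VI] from the nonanticipative rate distortion function (RDF). At each step it applies reverse water-filling to the innovation covariance, so that the current letter is reproduced with mean square error $D$. The infinite-horizon formulas of [1], including the matching of source to channel, presume that the error covariance converges whenever the source is detectable and stabilizable.

For fully observed sources, dynamic reverse water-filling goes back to Tatikonda, Sahai and Mitter [2]. Later work concentrated on its optimality. It does not in general attain the nonanticipative RDF of a vector source [3], which is given by a semidefinite program [4]. Whether the recursion converges at all does not seem to have been examined.

The closest convergence results are Bougerol's contraction theorem for prescribed sensors [5] and the theory of the modified Riccati equation [6], which covers one output at constant rate. Matrix iterations that clip eigenvalues are not monotone. Gaubert and Stott [7] meet this obstacle in switched optimal control and obtain local convergence under a contraction condition. Lipschitz bounds for the clipping operation are given in [8].

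Our objective is to determine when the filter settles. For detectable and stabilizable sources with $p$ outputs and nonsingular observation noise, we prove the following.

**(1)** The covariance converges geometrically to a unique limit at constant water level, at constant rate above the data-rate threshold, and, if $p=1$, at constant distortion.

**(2)** At constant distortion, every continuous piecewise affine self-map of a cube is a subsystem of an iterate of the recursion for some moving average source. Hence the covariance can be chaotic and the average rate can fail to converge.

**(3)** For one stable source with $p=7$ and one distortion level, convergence from a given rational initial covariance is undecidable.

**(4)** At constant distortion, convergence already fails for a stationary source with two states and $p=2$.

These results concern the filter and the rate it spends, not the optimal value of the RDF.

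*Motivation.* A designer may fix the accuracy, the channel capacity, or the Lagrange multiplier. In steady state these are three ways of naming one operating point. The results show that they differ completely as ways of reaching it.

*Classical filtering.* For a given sensor, the relative entropy between two differently initialized filters is a natural Lyapunov function [9]. We use a symmetrized relative entropy between error distributions.

*Filtering with a designed sensor.* Here two filters with different covariances use different sensors. Lemma 1 shows that this affects the Lyapunov function through a single term of indefinite sign, which vanishes at constant level and at constant rate. At constant distortion the outputs compete for one budget, and the competition can perform computations. For this we borrow the simulation of Turing machines from [10], the idea of time-multiplexing a network into one delay line from [11], and the idea of computing at a geometrically shrinking scale from [12].

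Section II formulates the recursion. Sections III, IV and V prove **(1)**, **(2)** and **(3)**, and Section VI gives the example in **(4)**.

## II. Formulation

As in [1], the source is
$$X_{t+1}=AX_t+BW_t,\qquad Y_t=CX_t+GV_t,$$
with $X_t\in\mathbb R^m$ and $Y_t,V_t\in\mathbb R^p$. The noises are independent standard Gaussian white sequences, independent of the Gaussian initial state. We write $\|\cdot\|$ for the Frobenius norm and $x_+=\max(x,0)$.

**Assumption 1.** Throughout the paper,

**(A1)** $G$ is invertible;

**(A2)** $(C,A)$ is detectable and $(A,B)$ is stabilizable.

A prediction error covariance $\Sigma\succeq0$ and a water level $\xi>0$ determine the following quantities.

**(P1)** The innovation covariance is $\Lambda\triangleq C\Sigma C^{tr}+GG^{tr}=\sum_i\lambda_iu_iu_i^{tr}$, with $u_i$ orthonormal. Put $\delta_i\triangleq\min(\lambda_i,\xi)$ and
$$\Delta\triangleq\sum_i\delta_iu_iu_i^{tr},\qquad H\triangleq I-\Delta\Lambda^{-1},\qquad R\triangleq\frac12\sum_i\log\frac{\lambda_i}{\delta_i}.$$

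**(P2)** With $K\triangleq\Sigma C^{tr}\Lambda^{-1}$ and $S\triangleq\Sigma-K\Lambda K^{tr}$, the updated covariance is
$$\Pi\triangleq S+K\Delta K^{tr}=(I-KHC)\Sigma .$$

**(P3)** The next prediction error covariance is $\Phi(\Sigma)\triangleq A\Pi A^{tr}+BB^{tr}$.

The reproduction is $\tilde Y_t=C\hat X_t+H_t(Y_t-C\hat X_t)+N_t$, where $\hat X_t=\mathbb E[X_t\mid\tilde Y^{t-1}]$ and $N_t\sim N(0,H_t\Delta_t)$ is independent noise. Then $\Delta_t$ and $\Pi_t$ are the covariances of $Y_t$ and $X_t$ given $\tilde Y^t$, and
$$\Sigma_{t+1}=\Phi(\Sigma_t).\tag{1}$$

This is the modified Kalman filter of [1] when its channel implements the water-filling test channel. One scalar Gaussian channel, with signal-to-noise ratio $e^{2R_t}-1$, does so if at most one $\lambda_i$ exceeds $\xi$. Otherwise one channel is used for each such eigenvalue.

**Definition 1 (Rules).** The water level is chosen from $\Sigma$ by one of three rules.

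- *Constant distortion* $D>0$, the rule of [1]: $\xi$ solves $\operatorname{Tr}\Delta=D$. If $\operatorname{Tr}\Lambda\le D$, we take $\xi=D$, so that nothing is sent.
- *Constant level* $\theta>0$: $\xi=\theta$.
- *Constant rate* $R_0>0$: $\xi$ solves $R=R_0$.

Two facts will be used repeatedly. By (A1), the matrices $S\preceq\Pi\preceq\Sigma$ have the same range, so
$$\operatorname{ran}\Phi(\Sigma)=A\operatorname{ran}\Sigma+\operatorname{ran}B.\tag{2}$$
Also, under the last two rules $\Phi$ is Lipschitz on bounded sets. Indeed $\Lambda\succeq GG^{tr}\succ0$, $\log\xi$ is Lipschitz in the $\log\lambda_i$, and clipping eigenvalues is Lipschitz in the Frobenius norm.

## III. Existence and Stability of the Steady State

For positive definite $P,P'$ define
$$\mathbb J(P,P')\triangleq\operatorname{Tr}(PP'^{-1}+P'P^{-1}-2I)=\|P^{-1/2}(P-P')P'^{-1/2}\|^2 .$$
This is twice the sum of the two relative entropies between $N(0,P)$ and $N(0,P')$. Primed quantities below belong to a second pair $(\Sigma',\xi')$.

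**Lemma 1.** For any two water levels,
$$\mathbb J(\Lambda,\Lambda')-\mathbb J(\Delta,\Delta')\ge\|H-H'\|^2+2\Big(\frac{\xi}{\xi'}-\frac{\xi'}{\xi}\Big)(R-R').$$

*Proof.* The matrix $\pi_{ij}=(u_i^{tr}u_j')^2$ is doubly stochastic. Put $\varphi(d)=e^d+e^{-d}-2$ and
$$d_{ij}=\log\frac{\delta_i}{\delta'_j},\qquad x_{ij}=\log\frac{\lambda_i}{\delta_i}-\log\frac{\lambda'_j}{\delta'_j}.$$
Since $\varphi''\ge2$, the left side equals
$$\sum\pi_{ij}\big[\varphi(d_{ij}+x_{ij})-\varphi(d_{ij})\big]\ge\sum\pi_{ij}\big[x_{ij}^2+\varphi'(d_{ij})x_{ij}\big].$$
If $x_{ij}>0$, then $\delta_i=\xi$, so $d_{ij}\ge\log(\xi/\xi')$. If $x_{ij}<0$, then $\delta_j'=\xi'$, so $d_{ij}\le\log(\xi/\xi')$. In both cases $\varphi'(d_{ij})x_{ij}\ge(\xi/\xi'-\xi'/\xi)x_{ij}$. Finally, $\sum\pi_{ij}x_{ij}=2(R-R')$, and
$$\|H-H'\|^2=\sum\pi_{ij}(\delta_i/\lambda_i-\delta_j'/\lambda_j')^2\le\sum\pi_{ij}x_{ij}^2.\qquad\blacksquare$$

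**Lemma 2.** Suppose $\Sigma,\Sigma'\succ0$, the matrix $M=[A\ B]$ has full row rank, and either $\xi=\xi'$ or $R=R'$. Write $\Phi,\Phi'$ for the next covariances, $\Gamma=\operatorname{diag}(\Pi,I)$ and $T=\Gamma M^{tr}\Phi^{-1}$. Then
$$\begin{aligned}\mathbb J(\Sigma,\Sigma')-\mathbb J(\Phi,\Phi')\ge{}&\|H-H'\|^2+\|S^{-1/2}(K-K')(\Lambda'-\Delta')^{1/2}\|^2\\&+\|\Gamma^{-1/2}(T-T')\Phi'^{1/2}\|^2 .\end{aligned}$$

*Proof.* Let $X\sim N(0,\Sigma)$ and $Y=CX+GV$, so that $X$ given $Y$ is $N(KY,S)$. The chain rule for relative entropy, applied to $(X,Y)$ in both orders, gives
$$\begin{aligned}\mathbb J(\Sigma,\Sigma')={}&\mathbb J(\Lambda,\Lambda')+\mathbb J(S,S')\\&+\|S'^{-1/2}(K-K')\Lambda^{1/2}\|^2+\|S^{-1/2}(K-K')\Lambda'^{1/2}\|^2 .\end{aligned}$$
Now replace the covariances of $Y$ by $\Delta,\Delta'$ and keep the conditional laws of $X$. The covariances of $X$ become $\Pi,\Pi'$. By data processing, $\mathbb J(\Pi,\Pi')$ is at most the right side with $\Delta,\Delta'$ in place of $\Lambda,\Lambda'$. Subtract, and use $\Delta\preceq\Lambda$ and Lemma 1. This shows that $\mathbb J(\Sigma,\Sigma')-\mathbb J(\Pi,\Pi')$ dominates the first two claimed terms.

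For the time update, $\Phi=M\Gamma M^{tr}$, and $\Gamma'^{1/2}M^{tr}\Phi'^{-1/2}$ has orthonormal columns. Hence
$$\begin{aligned}\mathbb J(\Pi,\Pi')=\mathbb J(\Gamma,\Gamma')&\ge\|\Gamma^{-1/2}(\Gamma-\Gamma')M^{tr}\Phi'^{-1/2}\|^2\\&=\|\Gamma^{-1/2}T(\Phi-\Phi')\Phi'^{-1/2}+\Gamma^{-1/2}(T-T')\Phi'^{1/2}\|^2 .\end{aligned}$$
The two summands are orthogonal, because $T^{tr}\Gamma^{-1}(T-T')=\Phi^{-1}M(T-T')=0$. The first has squared norm $\mathbb J(\Phi,\Phi')$, because $T^{tr}\Gamma^{-1}T=\Phi^{-1}$. $\blacksquare$

The proof does not require $A$ to be square. By (2), it therefore also gives $\mathbb J(\Phi,\Phi')\le\mathbb J(\Sigma,\Sigma')$ for singular $\Sigma,\Sigma'$ with the same range, each divergence being computed on the common range of its arguments.

**Lemma 3.** Under the constant level or constant rate rule, suppose $\Phi(\Sigma_*)=\Sigma_*$. Then $\Sigma_t\to\Sigma_*$ geometrically for every $\Sigma_0\succeq0$.

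*Proof.* *Controllable case.* By (2), $\Sigma_*\succ0$ and $\Sigma_t\succ0$ for $t\ge m$. By Lemma 2, $J_t=\mathbb J(\Sigma_t,\Sigma_*)$ is nonincreasing for $t\ge m$. Thus $\Sigma_t$ stays in a compact set of positive definite matrices. This set, and all constants below, can be chosen uniformly for bounded $\Sigma_0$.

Put $\epsilon_t=(J_t-J_{t+1})^{1/2}$. The first two terms in Lemma 2 give $H_t-H_*=O(\epsilon_t)$ and $(K_t-K_*)H_*=O(\epsilon_t)$. By (P2),
$$\Pi_t\Sigma_t^{-1}=\Pi_*\Sigma_*^{-1}+O(\epsilon_t).$$
The two blocks of the third term give
$$\Pi_tA^{tr}\Sigma_{t+1}^{-1}=\Pi_*A^{tr}\Sigma_*^{-1}+O(\epsilon_t),\qquad B^{tr}\Sigma_{t+1}^{-1}=B^{tr}\Sigma_*^{-1}+O(\epsilon_t).$$
Eliminating $\Pi_t$, we get $\Sigma_tA^{tr}\Sigma_{t+1}^{-1}=Q+O(\epsilon_t)$, where $Q=\Sigma_*A^{tr}\Sigma_*^{-1}$. So $E_t=\Sigma_t^{-1}-\Sigma_*^{-1}$ satisfies
$$A^{tr}E_{t+1}=E_tQ+O(\epsilon_t),\qquad B^{tr}E_{t+1}=O(\epsilon_t).$$
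Iterating,
$$B^{tr}(A^{tr})^jE_{t+m}=O\big((J_t-J_{t+m})^{1/2}\big),\qquad0\le j<m.$$
By controllability the same bound holds for $E_{t+m}$. Hence $J_{t+m}\le c(J_t-J_{t+m})$, that is, $J_{t+m}\le\frac c{1+c}J_t$. Using the Lipschitz property for the first $m$ steps, we obtain $\kappa<1$ with
$$\|\Sigma_t-\Sigma_*\|\le c'\kappa^t\|\Sigma_0-\Sigma_*\|,\tag{3}$$
uniformly for bounded $\Sigma_0$.

*Stabilizable case.* Let $\mathcal C$ be the controllable subspace. Let $\Sigma^c$ and $\Sigma^\perp$ be the compressions of $\Sigma$ to $\mathcal C$ and $\mathcal C^\perp$. We have $\Sigma^\perp_{t+1}\preceq A_\perp\Sigma_t^\perp A_\perp^{tr}$ with $A_\perp$ stable. Thus $\Sigma_t^\perp$ decays geometrically and $\operatorname{ran}\Sigma_*=\mathcal C$.

The bound (3) holds for initial matrices with range in $\mathcal C$, and $\|\Sigma-\Sigma^c\|=O(\|\Sigma^\perp\|^{1/2})$ on bounded sets. So for each ball about $\Sigma_*$ there are $\ell$ and $c$ such that, on that ball,
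$$\|\Phi^\ell(\Sigma)-\Sigma_*\|\le\tfrac12\|\Sigma-\Sigma_*\|+c\|\Sigma^\perp\|^{1/2}.\tag{4}$$
It follows that every bounded trajectory converges geometrically.

It remains to prove boundedness. By (2), $\operatorname{ran}\Sigma_m\supseteq\mathcal C$, so $\Sigma_m'=\Sigma_*+\epsilon\Sigma_m$ has the same range as $\Sigma_m$. For small $\epsilon>0$, (4) on the unit ball shows that its trajectory $\Sigma_t'$ is bounded. Since $\mathbb J(\Sigma_t,\Sigma_t')$ is nonincreasing, $\Sigma_t$ is bounded by a constant multiple of $\Sigma'_t$. $\blacksquare$

Define the data-rate threshold $R_{\min}\triangleq\sum\log\max(1,|\mu|)$, the sum being over the eigenvalues $\mu$ of $A$ with multiplicity.

**Theorem 1 (Convergence).** Suppose Assumption 1 holds.

**(1)** At any constant level $\theta>0$, the recursion (1) has a unique fixed point, and every trajectory converges to it geometrically.

**(2)** The same holds at any constant rate $R_0>R_{\min}$.

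**(3)** At any constant distortion $D>0$, a fixed point exists. If $p=1$, it is unique and every trajectory converges to it geometrically.

*Proof.* In **(1)** and **(2)** it suffices, by Lemma 3, to find a fixed point.

**(1)** After the update, the error covariance of $Y$ is at most $\theta I$ and that of $V$ is at most $I$. Hence $C\Pi C^{tr}\preceq2\theta I+2GG^{tr}$. Choose $A_0=A-L_0C$ and $\alpha>0$ with $\sqrt{1+\alpha}\,A_0$ stable. Since $\Pi\preceq\Sigma$, there is a constant $c$ independent of $\theta$ such that
$$\Phi(\Sigma)\preceq(1+\alpha)A_0\Sigma A_0^{tr}+c(1+\theta)I .$$
Let $\bar\Sigma$ solve $\bar\Sigma=(1+\alpha)A_0\bar\Sigma A_0^{tr}+cI$. The compact convex set $\{0\preceq\Sigma\preceq(1+\theta)\bar\Sigma\}$ is invariant, so Brouwer's theorem gives a fixed point $\Sigma(\theta)$.

**(2)** By uniqueness and local boundedness, $\Sigma(\theta)$ is continuous in $\theta$, and so is its rate $R(\theta)$. By (A1), $R(\theta)\to\infty$ as $\theta\to0$.

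Choose a sequence $\theta\to\infty$ along which $\Sigma(\theta)/\theta$ converges. If the limit is zero, then $R(\theta)\to0$. Otherwise write the limit as $UU^{tr}$, with $U$ of full column rank. With $\psi(\lambda)=(\lambda-1)_+/\lambda^2$ and $\psi(0)=0$,
$$\frac\Pi\theta=\frac\Sigma\theta-\frac\Sigma\theta C^{tr}\psi\Big(\frac\Lambda\theta\Big)C\frac\Sigma\theta\ \longrightarrow\ UNU^{tr},$$
where $N=I-\Omega\psi(\Omega)$ and $\Omega=U^{tr}C^{tr}CU$. Since $1-\lambda\psi(\lambda)=1/\max(1,\lambda)$, we have $N\succ0$ and $R(\theta)\to-\frac12\log\det N$.

In the limit, the fixed point equation becomes $UU^{tr}=AUNU^{tr}A^{tr}$. Thus $AU=UA_1$ for some $A_1$ with $A_1NA_1^{tr}=I$, and $R(\theta)\to\log|\det A_1|\le R_{\min}$. In either case $R(\theta)=R_0$ for some $\theta$, and this $\Sigma(\theta)$ is the required fixed point.

**(3)** The distortion $\operatorname{Tr}\Delta$ at $\Sigma(\theta)$ is continuous in $\theta$ and at most $p\theta$. If it is at least $D$ at $\theta=D$, then it equals $D$ at some level, which gives a fixed point. If it is less than $D$ at $\theta=D$, then no eigenvalue is clipped there. In that case $\operatorname{Tr}\Lambda<D$, and $\Sigma(D)$ is a fixed point. For $p=1$ the rule always gives $\xi=D$, so **(1)** applies. $\blacksquare$

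**Remark 1.** Every fixed point at constant distortion is also a fixed point at its own constant level. So the steady state postulated in [1] exists, and it can be reached from any initial covariance by freezing the water level.

## IV. Realization of Piecewise Affine Dynamics

From now on the rule is constant distortion. Water-filling then removes from $\Lambda$ a total variance
$$\operatorname{Tr}(\Lambda-\Delta)=(\operatorname{Tr}\Lambda-D)_+.\tag{5}$$
Variance removed at one step lowers the amount removed at later steps. We first show that a scalar recursion with only this kind of interaction is universal.

**Lemma 4.** Let $F:[0,1]^d\to[0,1]^d$ and $h:[0,1]^d\to[0,1]$ be continuous and piecewise affine. There exist an even integer $L$, weights $w_1,\dots,w_{L-1}\in[0,\frac12]$, a number $\epsilon>0$, and a continuous injection $\sigma=(\sigma_0,\dots,\sigma_{L-1}):[0,1]^d\to[0,1]^L$ with $\sigma_0=0$, such that:

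**(1)** For every $x$, the sequence $s_{nL+i}=\sigma_i(F^n(x))$ satisfies
$$s_t=\Big(1-\sum_{j=1}^{L-1}w_js_{t-j}\Big)_+,\qquad t\ge L.\tag{6}$$

**(2)** One coordinate of $\sigma(x)$ equals $\frac12+\epsilon h(x)$, and all others are at most $\frac12$.

**(3)** If $F$ and $h$ have rational coefficients, then the weights are rational and $\sigma$ is piecewise affine with rational coefficients.

*Proof.* *A network.* A continuous piecewise affine function on a cube is a maximum of minima of its affine pieces [13], and $\max(u,v)=u+(v-u)_+$. Hence there is a finite list of functions, called units, with $f_i=x_i$ for $i\le d$ and
$$f_i=\Big(b_i-\sum_{j<i}a_{ij}f_j\Big)_+,\qquad i>d,$$
whose last members are $F_1,\dots,F_d,h$. We say that unit $i$ reads unit $j$ with weight $a_{ij}$ and has bias $b_i$. Let $M\ge1$ be an integer bound on all units. Modify the list in four steps.

1. After each $f_j$ insert its complement $(M-f_j)_+$. Reading complements where necessary, and adjusting biases, makes all weights nonnegative. Let unit $i\le d$ have bias $M$ and read, with weight 1, the complement of $F_i$ from the preceding round. Updating the list cyclically now iterates $F$.
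2. Replace each unit by $k\ge2$ copies and divide all weights by $k$, with $k$ so large that all weights are at most $\frac12$. Multiply all values and biases by a rational $\epsilon>0$ that makes them at most $\frac12$ in modulus.
3. Append a unit of bias $\frac12+\epsilon M$ that reads each copy of the complement of $h$ with weight $1/k$. Its value is $\frac12+\epsilon h$.
4. Append six clock units of value $\frac12$. Each has bias 1 and reads two other clocks with weight $\frac12$, so it keeps its value. Every other unit has a bias $b\in[-\frac12,1]$. Change this bias to 1, and let the unit read each clock with weight $(1-b)/3\le\frac12$.

The result has $N$ units, all with bias 1 and weights in $[0,\frac12]$. No unit reads itself.

*One delay line.* Put $L=4^{N+1}$ and assign unit $i$ the phase $t_i=4^i$. Let $\sigma_{t_i}(x)$ be the value of unit $i$, and let $\sigma$ vanish at all other phases. This map is injective because its coordinates include $\epsilon x_1,\dots,\epsilon x_d$.

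A sum of at most three of the $t_i$ is less than $L$ and determines its summands. In particular, the residues $t_i-t_l \bmod L$ with $i\ne l$ are distinct. For $j\equiv t_i-t_l$, let $w_j$ be the weight with which $i$ reads $l$, and call the lag $j$ reserved. For all other lags put $w_j=\frac12$. Then (6) holds at the phases of the units.

Let $\tau$ be any other phase. If its lag from clock $k$ is reserved, then $\tau\equiv t_k+t_i-t_l$ with $l\notin\{k,i\}$. Two such representations give $t_k+t_i+t_{l'}=t_{k'}+t_{i'}+t_l$. This forces $l=l'$ and $\{k,i\}=\{k',i'\}$. So at most two clocks have reserved lags. The other four contribute $4\cdot\frac12\cdot\frac12=1$ to the sum in (6), and the right side is zero, as required. $\blacksquare$

To implement (6) with a source, fix $\eta=1/100$ and $G=\sqrt\eta\,I$.

**Definition 2 (Register).** A register of level $\lambda\in\{1,1+\eta\}$ is a block of states $(U_t,U_{t-1},\dots,U_{t-J})$, where $U$ is white with variance $\lambda-\eta$. Its *head* is an output equal to $U_t$ plus observation noise. A *tap* of weight $c\ge0$ at lag $j\ge1$ adds $\sqrt c\,\lambda U_{t-j}/(\lambda-\eta)$ to an output that is not a head.

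In the sources below each state enters at most one output, so a diagonal $\Sigma_t$ gives a diagonal $\Lambda_t$. If every clipped output contains only one state, then $\Sigma_{t+1}$ is again diagonal.

A head has variance $\lambda$. If water-filling lowers it by $\eta r_t$, then by (P2) the error variance of $U_t$ drops by $((\lambda-\eta)/\lambda)^2\eta r_t$. So, as long as outputs with taps are not clipped, a tap contributes
$$\frac{c\lambda^2}{\lambda-\eta}-c\,\eta\,r_{t-j}\ \le\ 1.03\,c\tag{7}$$
to the variance of its output. We write $D_{\max}$ for the trace of the stationary covariance of $Y_t$.

**Theorem 2 (Realization).** Let $F:[0,1]^d\to[0,1]^d$ be continuous and piecewise affine.

**(1)** There exist a source satisfying Assumption 1 with $A$ nilpotent, a distortion $D$, an integer $L$, and a continuous injection $\iota$ of $[0,1]^d$ into the positive definite matrices such that
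$$\Phi^L\circ\iota=\iota\circ F .$$
Along these trajectories at most one eigenvalue is clipped, so one scalar Gaussian channel realizes the filter.

**(2)** For the tent map $F(x)=1-|2x-1|$, the source can be chosen so that $\frac1{n+1}\sum_{t=0}^nR_t$ has no limit for some initial covariance.

*Proof.* **(1)** Apply Lemma 4 with $h=0$. Take one register of level 1 with $J=L-1$. For each $j$, feed a tap of weight $w_j$ at lag $j$ to an output of its own. Put $D=D_{\max}-\eta$.

Suppose the register is diagonal and records past reductions $r_{t-j}\in[0,1]$. By (5) and (7), at most $\eta$ is removed at time $t$, so $\xi\ge1-\eta$. Outputs with taps have variance below $0.53$, so only the head can be clipped. Its reduction satisfies
$$\eta r_t=\Big(\eta-\eta\sum_jw_jr_{t-j}\Big)_+ ,$$
which is (6). Let $\iota(x)$ be the diagonal covariance in which $U_t$ has variance $1-\eta$ and $r_{t-j}=\sigma_{L-j}(x)$ for $1\le j<L$. The claim follows from Lemma 4.

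**(2)** The rate spent in the round that represents $x$ is the continuous function
$$\rho(x)=-\tfrac12\sum_i\log(1-\eta\sigma_i(x)).$$
The tent map fixes $0$ and $\frac23$. If $\rho(0)=\rho(\frac23)$, add to the network one more copy of the unit $\epsilon x$, read by no other unit. This destroys the equality.

Every itinerary through the two halves of $[0,1]$ is followed by some point. Choose one made of alternating left and right runs, such that the ratio of each run's length to the total length of its predecessors tends to infinity. During a long left run the orbit is close to $0$ for all but a vanishing fraction of the time, and during a long right run it is close to $\frac23$. Hence both $\rho(0)/L$ and $\rho(\frac23)/L$ are limit points of the average rate. $\blacksquare$

**Remark 2.** For the tent map, $\Phi^L$ has periodic points of every period and a compact invariant set with topological entropy $\log2$. The average in **(2)** is the one whose limit is equated with channel capacity at the end of [1].

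## V. Undecidability of Convergence

We use the following consequence of the simulation theorem of Siegelmann and Sontag [10]. There are continuous piecewise affine maps $F:[0,1]^d\to[0,1]^d$ and $h:[0,1]^d\to[0,1]$, with rational coefficients, for which no algorithm decides from a rational $x$ whether $h(F^n(x))>0$ for some $n$. Here $F$ is a saturated linear network simulating a universal machine, and $h$ is its halting coordinate.

The trajectories of Theorem 2 oscillate whether or not the machine halts. We therefore run the computation at a shrinking scale near an unstable steady state. The taps are chosen so that only halting excites the unstable mode.

**Theorem 3 (Undecidability).** There exist a source satisfying Assumption 1, with $A$ stable and $p=7$, and a distortion $D$ with the following property. No algorithm decides, given a rational diagonal positive definite initial covariance, whether the constant distortion recursion (1) converges.

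*Proof.* *Reference sequence.* Apply Lemma 4 to the above $F$ and $h$. Put $a=\frac45$ and define $g_j\ge0$ by
$$\sum_{j=1}^{L+2}g_jz^j=(1+az+az^3)\sum_{j=1}^{L-1}w_j\gamma^jz^j .\tag{8}$$
Here $\gamma\in(0,\frac1{80}]$ is rational and so small that $\gamma L\le\frac12$ and $\sum_j2^jg_j\le\frac1{100}$. Given $x$, let $s_t$ be as in Lemma 4, and for $t\ge L$ put
$$\bar q_t=1+\gamma^t\Big(1-\sum_jw_js_{t-j}\Big).$$
Then $\bar q_t\in[\frac12,\frac32]$, $\bar q_t\to1$, and $(\bar q_t-1)_+=\gamma^ts_t$. Thus for $t\ge2L$,
$$\bar q_t-1+\sum_jw_j\gamma^j(\bar q_{t-j}-1)_+=\gamma^t.$$
Add $a$ times this identity at $t-1$ and at $t-3$. With $e_t=\gamma^t+a\gamma^{t-1}+a\gamma^{t-3}$, (8) gives, for $t\ge3L$,
$$\bar q_t=1+2a+e_t-a(\bar q_{t-1}+\bar q_{t-3})-\sum_jg_j(\bar q_{t-j}-1)_+ .\tag{9}$$

*The source.* Take two registers with $J=L+2$, the first of level $1+\eta$ and the second of level 1. Add two scalar autoregressions $Z,Z'$ with coefficient $\sqrt\gamma$ and stationary variances $1-\eta$ and $\eta$. The four blocks are independent. Apart from observation noise, the outputs are as follows.

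- Outputs 1 and 2 are the two heads, and output 3 is $Z_t$.
- Outputs 4 and 5 are taps of weight $a$ on the first register, at lags 1 and 3.
- The second register has a tap of weight $2g_j$ at each lag $j$, increased by $a$ at lags 1 and 3. Lag 1 feeds output 6. The remaining taps and $Z'_t$ feed output 7.

Put $D=D_{\max}-\eta(1+2a)$. None of these data depend on $x$.

Label the initial time $t_0=3L$. Write $\eta r_t$ and $\eta r'_t$ for the reductions of the two heads, and put $q_t=r_t+r'_t$. The levels differ by $\eta$, so $r_t'=\frac12(q_t-1)_+$.

Choose a diagonal initial covariance in which the lag-zero states have their stationary variances and the registers record the history $q_t=\bar q_t$, $t<t_0$. Choose the initial variances of $Z,Z'$ so that their unconditional variances at time $t$ are
$$1-\eta-\eta\gamma^t/4\qquad\text{and}\qquad\eta+\eta(e_t+\gamma^t/4).$$
This is possible because both deviations from stationarity are constant multiples of $\gamma^t$. The resulting covariance is positive definite, rational and computable from $x$.

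*The recursion.* By induction, (5) removes at most $\eta(1+2a+e_t)\le3\eta$ at each step, so $\xi\ge1-2\eta$. By (7), outputs 4 to 7 have variance below $0.9$. They are never clipped, and all covariances stay diagonal.

Write the variance of output 3 as $1-\eta\gamma^t/4-\eta k_t^0$ before water-filling and as $1-\eta\gamma^t/4-\eta k_t$ after it. The regression coefficient of $Z_t$ on this output lies in $[0,1]$. Hence $k^0_{t_0}=0$ and
$$k_t=\max\Big(k_t^0,\ \tfrac12(q_t-1)_+-\tfrac14\gamma^t\Big),\qquad0\le k^0_{t+1}\le\gamma k_t.\tag{10}$$
The total variance removed is $\eta(q_t+k_t-k_t^0)$. Treating the cases of zero and positive removal separately, (5) and (7) give
$$q_t=\Big(1+2a+e_t-k_t-a(q_{t-1}+q_{t-3})-\sum_jg_j(q_{t-j}-1)_+\Big)_+ .\tag{11}$$
In particular $0\le q_t\le3$ and $0\le k_t\le1$.

Suppose $q=\bar q$ and $k=0$ before time $t$. By (9) and (11), $q_t=(\bar q_t-k_t)_+$. If $s_t\le\frac12$, then (10) gives $k_t=0$, and so $q_t=\bar q_t$. If $s_t>\frac12$, then $k_t=0$ contradicts (10).

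*No halting.* If $s_t\le\frac12$ for all $t\ge t_0$, then $q_t=\bar q_t\to1$ and output 3 is never clipped. Hence $\Sigma_t$ converges.

*Halting.* Otherwise let $\tau\ge t_0$ be the first time with $s_\tau>\frac12$. All such times are congruent modulo the even number $L$, so $s_t\le\frac12$ whenever $t-\tau$ is odd. Put
$$y_t=(-1)^{t-\tau}(\bar q_t-q_t),\qquad z_t=\min(y_t,\tfrac12).$$
Then $y_t=0$ for $t<\tau$, $z_\tau>0$ and $k_\tau\le2z_\tau$. Also $y_t\le5z_t$ whenever $y_t\ge0$. We prove by induction on $t>\tau$ that
$$z_t\ge\tfrac12(z_{t-1}+z_{t-3}),\qquad\text{and}\quad k_t\le2z_t\ \text{ if }t-\tau\text{ is even}.\tag{12}$$

The induction hypothesis gives $0\le z_{t-j}\le2^{j-1}z_{t-1}$ for $j\ge1$. So the sums over $j$ in (9) and (11) differ by at most
$$\sum_jg_jy_{t-j}\le5z_{t-1}\sum_j2^{j-1}g_j\le z_{t-1}/40 .$$
Comparing (9) and (11), we obtain
$$q_t=\big(\bar q_t-(-1)^{t-\tau}b_t-k_t\big)_+\qquad\text{with}\quad b_t\ge\tfrac{31}{40}(z_{t-1}+z_{t-3}).$$

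If $t-\tau$ is even, then $y_t=\min(\bar q_t,b_t+k_t)$. Thus $z_t\ge\min(\frac12,b_t+k_t)$, which gives both parts of (12).

If $t-\tau$ is odd, then $y_t\ge b_t-k_t$. Since $(\bar q_t-1)_+\le\gamma^t/2$, (10) gives $k_t\le2\gamma z_{t-1}+\frac12(y_t)_+$. As $2\gamma\le\frac1{40}$,
$$y_t+\tfrac12(y_t)_+\ge\tfrac34(z_{t-1}+z_{t-3}),$$
and (12) follows.

By (12), $z_t\ge z_\tau/4$ for all $t\ge\tau$. So $q_t-\bar q_t$ alternates in sign and stays away from zero, and $q_t$ does not converge. Since $q_t$ is an affine function of $\Sigma_{t+1}$, neither does $\Sigma_t$.

Thus $\Sigma_t$ converges exactly when $h(F^n(x))=0$ for all $n\ge3$. The cases $n<3$ can be checked directly, so an algorithm for convergence would solve the halting problem. $\blacksquare$

## VI. Example

The sources of Sections IV and V have many states and specially prepared initial covariances. Neither is needed for convergence to fail. Take $m=p=2$, $D=165$, and
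$$A=\begin{bmatrix}0&\sqrt{0.9}\\1&0\end{bmatrix},\quad B=\begin{bmatrix}2\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\\0&\sqrt2\end{bmatrix},\quad G=\begin{bmatrix}\sqrt{62}&0\\0&1\end{bmatrix}.$$
This source is stable, controllable and observable. Its stationary state covariance is $40I$.

*The recursion.* If $\Sigma=\operatorname{diag}(u,v)$ with $u,v\in[0,40]$, then $\Lambda=\operatorname{diag}(u+62,\,2v+1)$. The second entry is below $D/2$, so it is never clipped and one scalar channel suffices. With $\kappa=u/(u+62)$,
$$\Phi(\Sigma)=\operatorname{diag}\big(0.9v+4,\ f(u,v)\big),\qquad f(u,v)=u-\kappa^2(u+2v-102)_+ .$$
The square $[0,40]^2$ is invariant. Direct substitution gives an orbit of period two,
$$\operatorname{diag}(31,40)\ \mapsto\ \operatorname{diag}(40,30)\ \mapsto\ \operatorname{diag}(31,40),$$
on which the rate alternates between $\frac12\log\frac{93}{84}$ and $0$.

**Theorem 4 (Two Outputs).** For this source, the constant distortion recursion started from the stationary covariance $\Sigma_0=40I$ does not converge.

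*Proof.* We have $v_{-1}=v_0=40$ and $v_{t+1}=f(0.9v_{t-1}+4,v_t)$. On the square, $f$ is nonincreasing in $v$. It is strictly increasing in $u$, because $\kappa<0.4$, $d\kappa/du\le1/62$ and $u+2v-102\le18$.

Put $d_t=(-1)^t(v_t-v_{t-1})$. Then $d_0=0$, $d_1>0$, and
$$d_{t+1}=\alpha_td_{t-1}+\beta_td_t,$$
where $\alpha_t>0$ and $\beta_t\ge0$ are averages of $0.9\,\partial_uf$ and $-\partial_vf$ between consecutive states. Hence $d_t\ge0$ for all $t$, and $d_t>0$ for odd $t$.

Suppose the trajectory converges. Its limit is a fixed point $(u,v)$, so
$$u-v=\frac{40-u}9,\qquad40-u=\kappa^2(29u-998)_+.$$
In the second equation the left side decreases in $u$ and the right side is nondecreasing. Evaluating both at 35 and 36 gives $35<u<36$. There $f$ is smooth, $\kappa^2>0.13$, $-\partial_vf=2\kappa^2$, and
$$\partial_uf=1-\kappa^2-\frac{124(u-v)}{u(u+62)}>0.979-\kappa^2 .$$
For large $t$ we therefore have $\beta_t>0$ and $\alpha_t+\beta_t>0.88+1.1\cdot0.13>1$. Then $\min(d_{t-1},d_t)$ is eventually positive and nondecreasing. This contradicts $d_t\to0$. $\blacksquare$

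**Remark 3.** The restriction $p=1$ in Theorem 1**(3)** therefore cannot be relaxed to $p=2$, even for stationary sources. We have not determined the least $p$ that permits chaos, nor whether convergence is decidable for $2\le p\le6$.
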